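# The Delaunay polyhedron restricted to a smooth density support: critical dimensions and a Willmore energy law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draw $n$ independent points from a density that is continuous and positive on a compact domain $S\subset\mathbb R^d$ with $\mathcal C^2$ boundary, $d\ge2$. By a theorem of Edelsbrunner and Shah, the Delaunay polyhedron restricted to $S$ is homeomorphic to $S$ when the sample has the closed ball property. Aaron proved that this property has probability tending to one when $d=2$ and left higher dimensions open. We show that the plane is the only such case. For $d=3$ the probability converges to an explicit function of the Willmore energy and the Euler characteristic of $\partial S$. The limit does not depend on the density and is at most $0.848\ldots$, its value for a round ball. For $d\ge4$ the limit is zero. We also determine when the topology is recovered with probability tending to one. The restricted polyhedron is homeomorphic to $S$ exactly when $d=2$. The union of its $d$-simplices is homeomorphic to $S$ exactly when $d\le3$. The restricted polyhedron is homotopy equivalent to $S$ exactly when $d\le4$ or all components of $S$ are convex.

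**Key Words:** restricted Delaunay complex, closed ball property, support estimation, Willmore energy, Poisson approximation.

## 1 Introduction

Suppose that $\mathcal X_n=\{X_1,\dots,X_n\}$ consists of independent observations with density $f$ and support $S\subset\mathbb R^d$. The Delaunay complex of $\mathcal X_n$ triangulates the convex hull of the sample. To obtain a polyhedron with the topology of $S$, some simplices must be discarded. The standard rule keeps a simplex when its dual Voronoi face meets $S$. This paper determines in which dimensions that rule works on a random sample.

### 1.1 The restricted Delaunay polyhedron

For a nonempty set $\sigma\subset\mathcal X_n$, the *Voronoi face* $V_\sigma$ is the set of points for which every element of $\sigma$ is a nearest observation. If $V_\sigma\neq\emptyset$, then $\sigma$ is a Delaunay simplex. We identify it with its convex hull.

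**Definition 1.** The *restricted polyhedron* $D_{(S)}$ is the union of the simplices $\sigma$ such that $V_\sigma\cap S\ne\emptyset$. Its *core* $D^\circ_{(S)}$ is the union of its $d$-simplices, that is, of the Delaunay $d$-simplices with circumcenter in $S$.

**Definition 2.** The sample has the *closed ball property* on $S$ if, for every Voronoi face $G$, the set $G\cap S$ is empty or a topological closed ball of dimension $\dim G$, and $G\cap\partial S$ is empty or a topological closed ball of dimension $\dim G-1$.

**Theorem 1** (Edelsbrunner and Shah [9]). *Let $S$ be a compact domain with $\mathcal C^1$ boundary, and let the sample be in general position. If $\partial S$ is transverse to all Voronoi faces and the closed ball property holds, then $D_{(S)}$ is homeomorphic to $S$.*

### 1.2 Earlier work

Aaron [2] proposed to estimate $S$ by the Delaunay polyhedron restricted to nearest neighbors. Her topological analysis compares that estimator with $D_{(S)}$, and so depends on Theorem 1. She proved that the closed ball property holds with probability tending to one in the plane [2, Lemma 1]. She stated the extension to $d\ge3$ as an open problem and expected a positive answer [2, Section 2.2.3]. Later work on smooth supports turned to other estimators [1, 3].

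For a closed surface in $\mathbb R^3$, a dense generic sample taken on the surface has the closed ball property [4]; see [10, 17] for recent sampling bounds. For manifolds of higher dimension there are dense samples whose Delaunay complex has the wrong topology [6, 13]. These examples use specially placed, nearly degenerate points, and do not tell whether a random sample fails. The core is the complex used for meshing solids in [14], where points are deliberately inserted on the boundary. Expected sizes of restricted Poisson–Delaunay complexes are studied in [8]. We know of no earlier result on the probability of the closed ball property for a curved domain in dimension $d\geq 3$.

### 1.3 The results

The table gives the limiting probabilities when $\partial S$ is $\mathcal C^2$ and $f$ is continuous and positive on $S$. The entry "$<1$" means that the upper limit is less than one. The constants $\lambda\geq\lambda^+>0$ are given in Section 2.2.

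| event | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|
| closed ball property | 1 | $e^{-\lambda}$ | 0 | 0 | 0 |
| $D_{(S)}$ homeomorphic to $S$ | 1 | $e^{-\lambda^+}$ | 0 | 0 | 0 |
| $D^\circ_{(S)}$ homeomorphic to $S$ | 1 | 1 | $<1$ | 0 | 0 |
| $D_{(S)}$ homotopy equivalent to $S$, when some component of $S$ is not convex | 1 | 1 | 1 | $<1$ | 0 |

The column $d=2$ follows from [2].

The following count motivates the proofs. Voronoi cells have size about $\theta=n^{-1/d}$, and about $\theta^{1-d}$ of them meet $\partial S$. Within one cell, $\partial S$ differs from a hyperplane by a relative amount $\theta$. A hyperplane causes no defect, so a defect requires a number $s$ of coincidences, each of probability about $\theta$. The critical dimension is then $s+1$. We find $s=2$ for the first two rows, $s=3$ for the third and $s=4$ for the last.

### 1.4 Definitions and notations

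We write $\cong$ for homeomorphism, and a.a.s. for "with probability tending to one". The signed distance to $\partial S$, negative inside $S$, is $\rho$. It is $\mathcal C^2$ near $\partial S$. For $x\in\partial S$ and a unit tangent vector $\omega$ at $x$, the normal curvature is $\kappa(x,\omega)=\nabla^2\rho(x)(\omega,\omega)$. It is positive when $S$ is a ball.

The nearest point projection onto $S$, defined on a neighborhood of $S$, is $\operatorname{pr}$. The open ball of center $x$ and radius $r$ is $\mathcal B(x,r)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 2 Topological properties of the restricted polyhedron

### 2.1 Hypotheses

Throughout the paper we assume:

- **H1:** $d\ge2$, and $S$ is a compact $d$-dimensional submanifold of $\mathbb R^d$ with $\mathcal C^2$ boundary, not necessarily connected.
- **H2:** the restriction of $f$ to $S$ is continuous and positive.

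### 2.2 The three-dimensional case

Put

$$\lambda_0=(\pi^2-8)\Big(3-\frac{8\sqrt3\,\pi}{27}-\frac{32\pi^2}{243}\Big)=0.16458\ldots$$

and

$$\lambda=\frac{\lambda_0}{8\pi^2}\int_{\partial S}\!\int\kappa(x,\omega)^2\,d\omega\,dx,\qquad \lambda^+=\frac{\lambda_0}{8\pi^2}\int_{\partial S}\!\int\max(\kappa(x,\omega),0)^2\,d\omega\,dx,$$

where $d\omega$ is arc length on the unit tangent circle.

Let $N_n$ be the number of Voronoi edges that meet $\partial S$ more than once. Let $N_n^+$ be the number of triangles of $D_{(S)}$ that lie in no tetrahedron of $D_{(S)}$.

**Theorem 2.** *Assume H1, H2 and $d=3$.*

1. *$N_n$ and $N_n^+$ converge in law to Poisson variables with means $\lambda$ and $\lambda^+$.*
2. *The probability of the closed ball property tends to $e^{-\lambda}$.*
3. *$\mathbb P(D_{(S)}\cong S)\to e^{-\lambda^+}$.*
4. *$D^\circ_{(S)}\cong S$ a.a.s.*

Let $H$ and $K$ be the mean and the product of the two principal curvatures. The *Willmore energy* of $\partial S$ is $W=\int_{\partial S}H^2$.

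**Corollary 1.** *Under the hypotheses of Theorem 2,*

$$\mathbb P(\text{closed ball property})\longrightarrow\exp\Big(-\lambda_0\,\frac{3W-2\pi\chi(\partial S)}{8\pi}\Big).$$

*The limits in parts 2 and 3 are both at most $e^{-\lambda_0}=0.848\ldots$, and both take this value for a round ball.*

*Proof.* Euler's formula for normal curvature gives $\int\kappa^2d\omega=\pi(3H^2-K)$. The displayed limit then follows from the Gauss–Bonnet theorem.

Consider the part of $\partial S$ where both principal curvatures are nonnegative. The Gauss map sends it onto the sphere, so the integral of $K$ over it is at least $4\pi$. Since $3H^2-K\ge2K$, we get $\lambda\ge\lambda^+\ge\lambda_0$, with equalities for a ball. □

Since $W$ is a conformal invariant, the limiting probability of the closed ball property is unchanged by Möbius transformations that keep $S$ bounded. When $\partial S$ is a torus, $W\ge2\pi^2$ by the theorem of Marques and Neves [12]. The limit is then at most $e^{-3\pi\lambda_0/4}=0.678\ldots$, and the torus of revolution with radii in ratio $\sqrt2$ attains this bound.

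### 2.3 Preservation of the homotopy type

In dimension four, the sets $V_\sigma\cap S$ need not all be contractible, so the nerve theorem cannot be used. We show that the exceptional sets cancel in pairs.

**Theorem 3.** *Assume H1 and H2. If $d\le4$, or if every component of $S$ is convex, then $\operatorname{pr}:D_{(S)}\to S$ is a.a.s. a homotopy equivalence.*

### 2.4 Higher dimensions

**Theorem 4.** *Assume H1 and H2.*

1. *If $d\ge4$, then a.a.s. the closed ball property fails and $D_{(S)}\not\cong S$.*
2. *The probability that $D^\circ_{(S)}\cong S$ has upper limit less than one if $d=4$, and tends to zero if $d\ge5$.*
3. *Suppose that some component of $S$ is not convex. If $d=5$, the probability that $D_{(S)}$ is homotopy equivalent to $S$ has upper limit less than one. If $d\ge6$, it tends to zero, and the Betti number $b_{d-1}(D_{(S)})$ is a.a.s. at least $cn^{(d-5)/d}$.*

## 3 Conclusion and perspectives

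For samples drawn from the interior of a smooth domain, the closed ball property cannot be taken for granted beyond the plane. In dimension three, its probability of failure does not vanish as the sample grows. The defects are few, however, and passing to the core removes them. From dimension six on, the restricted polyhedron of a connected non-convex support has an unbounded number of false cavities, even though it is built with exact knowledge of $S$.

The results concern $D_{(S)}$ and its core. They show that the planar argument of [2] does not extend, but they do not determine the topology of the nearest neighbor estimator itself. We have also not computed the limits in the two entries "$<1$" of the table. Scaling suggests that they involve integrals of degree three and four in the curvature.

## A Some useful lemmas

### A.1 Elementary facts

We take $n$ large and put

$$\theta=n^{-1/d},\qquad \ell=\theta\ln n,\qquad \varepsilon=\ell^{0.99}.$$

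By H1 and H2, a ball of radius $r\le1$ centered in $S$ has probability at least $cr^d$. A union bound over an $\ell/2$-net shows that a.a.s. every point of $S$ is within $\ell$ of the sample. Hence

$$\operatorname{dist}(y,\mathcal X_n)\le\ell+\max(\rho(y),0)\quad\text{for all }y\in\mathbb R^d.\tag{1}$$

All deterministic arguments below assume (1). They also assume three almost sure facts: the sample is in general position, no Voronoi vertex lies on $\partial S$, and no Voronoi edge is tangent to $\partial S$. For the last one, note that the tangent lines form a $\mathcal C^1$ image of a $(2d-3)$-manifold in the $(2d-2)$-dimensional space of lines. The line equidistant from $d$ observations has an absolutely continuous law.

Let $v$ be a Voronoi vertex and $\tau_v$ its dual $d$-simplex. For $a\in\tau_v$, the edge $V_{\tau_v\setminus a}$ leaves $v$ in the direction $\nu_a(v)$, the outer unit normal of the facet opposite to $a$. We use two standard facts:

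- The tangent cone of $V_\sigma$ at $v$ is generated by the $\nu_a(v)$ with $a\in\tau_v\setminus\sigma$.
- The $d+1$ vectors $\nu_a(v)$ positively span $\mathbb R^d$, so every nonzero linear form takes both signs on them.

A Voronoi vertex $v$ is *near* if $|\rho(v)|\le30\varepsilon\ell$. Its circumradius is then at most $2\ell$. The *slope* of a unit vector $\nu$ at $v$ is $|\nabla\rho(v)\cdot\nu|$. An edge is *flat at $v$* if its slope at $v$ is at most $3\varepsilon$.

Let $\Gamma$ be the graph whose vertices are the near vertices, and whose edges are the Voronoi edges between them that have slope at most $2\varepsilon$ at both ends.

### A.2 Voronoi faces that meet the boundary

We identify a vector $k$ with the linear form $y\mapsto k\cdot y$.

**Lemma 1.** *Let $F$ be a face of a compact convex polytope $P$, and let $\mathcal N$ be a closed ball not containing $0$. Suppose that each $k\in\mathcal N$ attains its minimum over $P$ at some point of $F$. If $g$ is $\mathcal C^1$ and $\nabla g\in\mathcal N$ on $P$, there is a strong deformation retraction of $P$ onto $F$ along which $g$ does not increase.*

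*Proof.* Let $\mathcal N^*=\{w:k\cdot w\ge0\text{ for all }k\in\mathcal N\}$. We claim that $P\subset F+\mathcal N^*$. Otherwise some $y\in P$ and some $k$ satisfy $k\cdot y<\inf_{F+\mathcal N^*}k$. This $k$ is nonnegative on $\mathcal N^*$, so it is a positive multiple of an element of $\mathcal N$. That contradicts the hypothesis.

For each vertex $y$ of $P$, choose $r(y)\in F$ with $y-r(y)\in\mathcal N^*$, taking $r(y)=y$ if $y\in F$. Extend $r$ linearly over a triangulation of $P$ without new vertices. Then $r$ is a retraction onto $F$, and $y-r(y)\in\mathcal N^*$ for all $y\in P$. Move each $y$ to $r(y)$ along a segment. □

Call a function $g$ *admissible* if $g-\rho$ is $\mathcal C^1$, $|g-\rho|\le\varepsilon\ell$ and $|\nabla(g-\rho)|\le\varepsilon/2$. We will take $g=\rho$ except in Section B.3.

**Lemma 2.** *Let $g$ be admissible, let $G$ be a Voronoi face, and let $x\in G$ satisfy $g(x)=0$. Put*

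$$z(y)=\nabla\rho(x)\cdot(y-x),\qquad G'=G\cap\{z\le\ell\},\qquad \mathcal N=\overline{\mathcal B}(\nabla\rho(x),\varepsilon).$$

1. *We have $G\cap\{g\le0\}\subset G'\subset\mathcal B(x,5\ell)$, and $\nabla g\in\mathcal N$ on $G'$.*
2. *If $\min_{G'}z<-15\varepsilon\ell$, then $G\cap\{g\le0\}$ is star-shaped.*
3. *Otherwise, for each $k\in\mathcal N$, the minimizers of $k$ on $G'$ form a face of $G$. The vertices and edges of all these faces form a connected subgraph of $\Gamma$.*

*Parts 2 and 3 also hold for $G'\cap\{g\ge0\}$ and maximizers, with the condition $\max_{G'}z>15\varepsilon\ell$.*

*Proof.* On $\mathcal B(x,10\ell)$ we have $\nabla\rho=\nabla\rho(x)+O(\ell)$. On this ball, therefore, $\nabla g\in\mathcal N$ and $|g(y)-z(y)|\le\varepsilon|y-x|$.

All points of $G$ have a common nearest observation. If $y\in G'$ and $|y-x|=5\ell$, then $\rho(y)\le\ell+o(\ell)$, and (1) gives the contradiction $|y-x|\le3\ell+o(\ell)$. By convexity, $G'\subset\mathcal B(x,5\ell)$. If $y\in G$ and $g(y)\le0$, then (1) gives $|y-x|\le3\ell$, so $z(y)\le3\varepsilon\ell$. This proves part 1.

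Suppose that $y\in G'$ and $z(y)<-15\varepsilon\ell$. Then $g(y)<0$. At any zero $p$ of $g$ in $G'$,

$$\nabla g(p)\cdot(p-y)\ge z(p)-z(y)-10\varepsilon\ell>0.$$

So a segment of $G'$ starting at $y$ cannot return to $\{g\le0\}$ after leaving it. This proves part 2.

In part 3, a minimizer $p$ of $k$ satisfies $k\cdot(p-x)\le0$, so $-15\varepsilon\ell\le z(p)\le5\varepsilon\ell$. The minimizing face therefore avoids $\{z=\ell\}$ and is a face of $G$. Its vertices are near. Its edges are orthogonal to $k$, so they have slope at most $\varepsilon+O(\ell)$ and belong to $\Gamma$.

Connectedness follows as in parametric linear programming. For each vertex $v$ of $G'$, let $\mathcal N_v$ be the closed set of those $k\in\mathcal N$ that are minimized at $v$. These finitely many sets cover the connected set $\mathcal N$. If $\mathcal N_v$ meets $\mathcal N_w$, then $v$ and $w$ are joined by edges of a minimizing face.

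For maximizers the argument is the same. Note that $\max_{G'}z\le15\varepsilon\ell$ implies $G'=G$. □

Suppose that a Voronoi edge $E$ meets $\partial S$ at two points, one of which is $x$. By Rolle's theorem, $E$ is orthogonal to $\nabla\rho$ at a point between them. Part 1 then gives $z=O(\ell^2)$ on $E'$, so $E=E'$. Thus

$$E\subset\mathcal B(x,5\ell),\qquad |\rho|\le C\ell^2\text{ on }E,\qquad E\text{ is an edge of }\Gamma.\tag{2}$$

### A.3 Voronoi vertices near the boundary

We use the spherical Blaschke–Petkantschin formula [15, Theorem 7.3.1]. Write $d+1$ points as $x_i=v+ru_i$ with $|u_i|=1$, and let $\Delta$ be the volume of the simplex $(u_0,\dots,u_d)$. Then

$$dx_0\cdots dx_d=d!\,r^{d^2-1}\Delta\;dv\,dr\,du_0\cdots du_d.\tag{3}$$

**Lemma 3.** *The following hold a.a.s.*

- *If $d=2$, no near vertex has a flat edge.*
- *If $d=3$, no near vertex has two flat edges.*
- *If $d=4$ and a near vertex $v$ has two flat edges, then all unit vectors in their plane have slope at most $\sqrt\ell$ at $v$, and the other edges at $v$ have slope greater than $2\sqrt\ell$.*

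*Proof.* Let $\mathcal A$ be a rotation invariant condition on $(u_0,\dots,u_d,e)$. By (3), the expected number of near vertices with circumradius at most $2\ell$ that satisfy $\mathcal A$ with $e=\nabla\rho(v)$ is at most

$$Cn^{d+1}\,\varepsilon\ell\;\ell^{d^2}\,\mathbb E[\Delta\mathbf 1_{\mathcal A}]=C(\ln n)^{d(d+1)}\,\varepsilon\ell^{1-d}\,\mathbb E[\Delta\mathbf 1_{\mathcal A}].\tag{4}$$

In the expectation, $u_0,\dots,u_d,e$ may be taken independent and uniform on the sphere.

For fixed unit vectors $\nu_1,\dots,\nu_j$, the volume of an intersection of slabs in the unit ball gives

$$\mathbb P\big(|e\cdot\nu_i|\le t_i\text{ for all }i\big)\le\frac{C\,t_1\cdots t_j}{|\nu_1\wedge\dots\wedge\nu_j|}.\tag{5}$$

Distinct facet normals of $(u_0,\dots,u_d)$ satisfy

$$|\nu_1\wedge\nu_2|\ge c\Delta,\qquad |\nu_1\wedge\nu_2\wedge\nu_3|\ge c\Delta^{d-1}\quad(d\ge3).\tag{6}$$

Indeed, every altitude is at least $c\Delta$, and the altitude on the first facet is at most $2|\nu_1\wedge\nu_2|$. Also, the absolute determinant of any $d$ facet normals is the product of the corresponding altitudes divided by $d!\Delta$.

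For $d=2$ and one flat edge, the expectation in (4) is $O(\varepsilon)$. For $d=3$ and two flat edges, it is $O(\varepsilon^2)$, by (5) and (6). Up to logarithms, (4) is then $O(\ell^{0.98})$ and $O(\ell^{0.97})$ respectively.

Let $d=4$. The number $24\Delta$ is the product of the four distances from $u_j$ to the affine hull of $u_0,\dots,u_{j-1}$. Each distance is less than $t$ with probability $O(t)$. Hence $\mathbb P(\Delta\le\ell^{1/8})=O(\ell^{1/32})$. So two flat edges together with $\Delta\le\ell^{1/8}$ contribute $O(\varepsilon^2\ell^{1/32})$ to the expectation.

If $\Delta>\ell^{1/8}$, the plane of two flat edges has slope at most $C\varepsilon/\Delta\le\sqrt\ell$. A third edge of slope at most $2\sqrt\ell$ then contributes $O(\varepsilon^2\ell^{1/4})$, by (5) and (6). Up to logarithms, (4) is $O(\ell^{1/32-0.03})$, which tends to zero. □

### A.4 A criterion for the closed ball property

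**Lemma 4.** *Let $d\le3$ and suppose that no near vertex has two flat edges. Let $g$ be admissible and put $S_g=\{g\le0\}$. Suppose that $\partial S_g$ contains no Voronoi vertex and meets each Voronoi edge at most once, transversally. Then the closed ball property holds on $S_g$, and $D_{(S_g)}\cong S$.*

*Proof.* Near $\partial S$, the function $g$ increases strictly along the normals. So $\partial S_g$ is a $\mathcal C^1$ normal graph over $\partial S$, and $S_g\cong S$.

The required property is clear for vertices, for edges, and for faces that miss $\partial S_g$. Let $G$ be a face of dimension two or three that meets $\partial S_g$ at $x$.

Each component of $\Gamma$ is a vertex or an edge. If $G$ were tangent to $\partial S_g$ at $x$, then $|z|\le5\varepsilon\ell$ on $G'$, and all of $G'$ would minimize $k=\nabla g(x)$. This contradicts Lemma 2(3). So $\partial S_g$ is transverse to every face. The three sets

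$$G^-=G\cap S_g,\qquad G^+=G'\cap\{g\ge0\},\qquad G^-\cap G^+=G\cap\partial S_g$$

are therefore compact topological manifolds, possibly with boundary.

By Lemmas 1 and 2, either $G^-$ is star-shaped, or it deformation retracts onto the intersection of $S_g$ with a vertex or an edge. In both cases it is contractible. The same holds for $G^+$. Since $G^-\cup G^+=G'$ is convex, the Mayer–Vietoris sequence shows that $G\cap\partial S_g$ is acyclic.

A compact acyclic manifold of dimension at most two is a ball, and so is a compact contractible manifold of dimension at most three. The closed ball property follows, and Theorem 1 applies. □

For $d=2$, Lemmas 3 and 4 together with (2) recover the result of [2].

## B Proof of Theorem 2

Here $d=3$. The *axis* of a triple $T$ of observations is the line of points equidistant from them. A *candidate* is a triple $T$ together with an unordered pair of distinct points $x,y\in\partial S$ on its axis, both within $\ell$ of $T$.

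Let $B_x$ and $B_y$ be the open balls centered at $x$ and $y$ whose boundaries pass through $T$. The candidate is a *chord* if these balls contain no observation, that is, if $x,y\in V_T$. By (1), the edges counted by $N_n$ are exactly those that carry a chord.

Consider the part of the axis within $7\ell$ of the circumcenter of $T$. The candidate is *convex* if the second derivative of $\rho$ is positive along this segment. It is *concave* if that derivative is negative along it, and *irregular* otherwise.

A triple has at most one convex or concave candidate. By (2), the edge of a convex chord has both ends outside $S$, and the edge of a concave chord has both ends inside $S$.

### B.1 The expected number of chords

We first replace the sample by a Poisson process of intensity $nf$.

**Lemma 5.** *The expected numbers of convex, concave and irregular chords tend to $\lambda^+$, $\lambda-\lambda^+$ and $0$.*

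*Proof.* Describe a triple $(a_1,a_2,a_3)$ by its axis $L$, the position $s$ of its circumcenter on $L$, its circumradius $r$, and three angles $\phi=(\phi_1,\phi_2,\phi_3)$. Let $A(\phi)$ be the area of the corresponding triangle on the unit circle.

The affine Blaschke–Petkantschin formula [15, Theorem 7.2.7] reduces the integration to planes, with Jacobian $2r^2A$. Formula (3) in the plane contributes $2r^3A$. Hence

$$\tfrac16\,da_1\,da_2\,da_3=\tfrac23\,r^5A(\phi)^2\,ds\,dr\,d\phi\,dL.\tag{7}$$

Here $dL$ is area measure on a hemisphere of directions times area measure on the plane orthogonal to the direction.

Next, describe $L$ by the two points $x,y\in\partial S$, and put $u=(y-x)/|y-x|$. The orthogonal area element is $|\nabla\rho(x)\cdot u|\,dx$. The element of direction is $|\nabla\rho(y)\cdot u|\,|y-x|^{-2}dy$. Summing over unordered pairs therefore replaces $dL$ by $J(x,y)\,dx\,dy$, where

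$$J(x,y)=\frac{|\nabla\rho(x)\cdot u|\;|\nabla\rho(y)\cdot u|}{2|y-x|^2}.\tag{8}$$

Taylor's formula, applied to $\rho(x)=\rho(y)=0$, shows that $J$ is bounded. It also shows that $J(x,y)\to\kappa(x,\omega)^2/8$ as $y\to x$ in the direction $\omega$.

By the Mecke formula, the expected number of chords is

$$\frac23\int n^3f(a_1)f(a_2)f(a_3)\exp\Big(-n\int_{B_x\cup B_y}f\Big)\,r^5A^2J\;ds\,dr\,d\phi\,dy\,dx,$$

where both radii are restricted to be at most $\ell$.

Use polar coordinates $(t,\omega)$ for the projection of $y$ on the tangent plane at $x$. Measure $s$ from $x$, and express $r,s,t$ in units of $(nf(x))^{-1/3}$. The element $r^5t\,ds\,dr\,dt$ has degree nine, so the rescaling cancels the factor $n^3f(x)^3$.

After rescaling, $S$ converges to a half-space whose boundary contains the limiting axis. This half-space contains half of the circumcircle and half of $B_x\cup B_y$. Both balls are centered in $S$, so the exponential factor is at most $\exp(-c(r+|s|+t)^3)$. Dominated convergence gives the limit

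$$\frac{I_1I_2}{12}\int_{\partial S}\!\int\kappa^2\,d\omega\,dx,\tag{9}$$

with

$$I_1=\int_{[0,\pi]^3}A^2d\phi,\qquad I_2=\int_{r,t>0,\ s\in\mathbb R}t\,r^5e^{-\operatorname{vol}(B_x\cup B_y)/2}\,ds\,dr\,dt.$$

When $\kappa(x,\omega)\ne0$, the candidate is eventually convex or concave according to the sign of $\kappa$. So (9) splits in the way the lemma states, and it remains to compute the constant.

The number $2A$ is the absolute determinant of the vectors $(1,\cos\phi_i,\sin\phi_i)$. The integral of its square is $3!$ times the Gram determinant of $1,\cos,\sin$ on $[0,\pi]$. This gives

$$I_1=\tfrac38\pi(\pi^2-8).$$

For $I_2$, let the centers of the two balls be at positions $ra<rb$ on the axis, measured from the circumcenter. Put $p=\sqrt{1+a^2}-a$ and $q=\sqrt{1+b^2}+b$. The union of the balls consists of two caps with base radius $r$ and heights $rp$ and $rq$. Its volume is $r^3m$, where $m=\frac\pi6(3p+p^3+3q+q^3)$. Integrating over $r$,

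$$I_2=\frac{16}3\iint_{a<b}\frac{b-a}{m^3}\,da\,db=\frac{144}{\pi^3}\iint_{p,q>0,\ pq>1}\frac{(pq-1)(1+p^2)(1+q^2)\,dp\,dq}{(pq)^3(p+q)^2(3+p^2-pq+q^2)^3}.$$

Substitute $\xi=1-1/(pq)$ and $\zeta=(p-q)/(p+q)$, and write $w=1-\zeta^2$. Then

$$I_2=\frac{72}{\pi^3}\int_0^1\!\!\int_0^1\frac{\xi(1-\xi)^2\,[4(1-\xi)+\xi^2w]\,w^2}{(4-3\xi w)^3}\,d\xi\,d\zeta.$$

Expand the denominator in powers of $\xi w$, and put $w_j=\int_0^1w^jd\zeta$. The beta integrals in $\xi$ give $I_2=8c_*/(3\pi^3)$, where

$$c_*=\sum_{j\ge2}\frac{(3/4)^jw_j\,(j-1)(j+7)}{(j+1)(j+2)(j+3)}=\frac76-6U_1+15U_2-8U_3,\qquad U_i=\sum_{j\ge0}\frac{(3/4)^jw_j}{j+i}.$$

Since $\sum_jw_j\sin^{2j}\varphi=\varphi/(\sin\varphi\cos\varphi)$, we have $U_i=(4/3)^i\int_0^{\pi/3}2\varphi\sin^{2i-2}\varphi\,d\varphi$. Explicitly,

$$U_1=\frac{4\pi^2}{27},\qquad U_2=\frac{8\pi^2}{81}-\frac{4\sqrt3\pi}{27}+\frac23,\qquad U_3=\frac{8\pi^2}{81}-\frac{2\sqrt3\pi}9+\frac56.$$

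Thus $c_*=\frac92-\frac{4\sqrt3\pi}9-\frac{16\pi^2}{81}$, and

$$\frac{I_1I_2}{12}=\frac{(\pi^2-8)c_*}{12\pi^2}=\frac{\lambda_0}{8\pi^2}.\qquad\square$$

### B.2 The Poisson limit

The first moment bounds in this section hold both for the Poisson process and for samples of fixed size at most $2n$.

By (7) and (8), the expected number of candidates is $O(n^3\ell^9)=O(\ln^9n)$. If the circumcenter must lie in a given cube of side $\ell$, the bound becomes $O(\ell^2\ln^9n)$.

Call a triple *upright* if one of its sides makes an angle at most $\sqrt\ell$ with the line spanned by $\nabla\rho$ at its circumcenter. This confines $\phi$ to a set of measure $O(\sqrt\ell)$. The expected number of upright candidates thus tends to zero, and we discard them.

**Close pairs.** Consider two candidates with distinct triples $T,T'$ at distance $O(\ell)$. Write $T'=\{a_1,a_2,a_3\}$ with $a_3\notin T$. By Rolle's theorem, the unit normal of the plane of $T'$ has scalar product $O(\ell)$ with $\nabla\rho(a_1)$.

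Since $T'$ is not upright, its plane makes an angle $O(\sqrt\ell)$ with the plane through $a_1,a_2$ parallel to $\nabla\rho(a_1)$. Given the other points, $a_3$ is therefore confined to a volume $O(\ell^3\sqrt\ell)$. The expected number of such pairs is

$$O(\sqrt\ell\,\ln^{18}n)=o(1).\tag{10}$$

**Poisson approximation.** We use the following form of [5, Theorem 1]. Suppose that each indicator $Y_i$ is independent of the family of indicators outside a neighborhood of $i$. Then the total variation distance from $\sum Y_i$ to the Poisson law with the same mean is at most

$$2\sum\mathbb EY_i\,\mathbb EY_j+2\sum_{i\ne j}\mathbb E[Y_iY_j],$$

where both sums run over neighboring pairs.

Tile space by cubes of side $\ell$. Let $Y_i$ indicate that the $i$th cube contains the circumcenter of a convex chord of the Poisson process. This variable depends only on the points within $2\ell$ of the cube, and only $O(\ell^{-2})$ cubes matter. The first sum is $O(\ell^2\ln^{18}n)$, and the second is $o(1)$ by (10).

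Also by (10), $\sum Y_i$ differs from the number of convex chords by $o(1)$ in mean. With Lemma 5, that number converges in law to a Poisson variable of mean $\lambda^+$. The same argument, applied to convex and concave chords together, gives the mean $\lambda$.

**Return to a fixed sample size.** Realize the Poisson process as $\mathcal X_M$, where $M$ is an independent Poisson variable of mean $n$. A.a.s. $|M-n|\le n^{2/3}$. In that case $\mathcal X_M$ and $\mathcal X_n$ have the same chords, unless some $X_j$ with $|j-n|\le n^{2/3}$ belongs to, or lies within $2\ell$ of, the triple of a candidate of $\mathcal X_{2n}$. This has probability at most

$$C(n^{-1/3}+n^{2/3}\ell^3)\ln^9n=o(1).$$

A.a.s. there is no irregular chord. Then $N_n$ is the number of chords. A triangle counted by $N_n^+$ is dual to an edge that meets $S$ and has no vertex in $S$, so $N_n^+$ is the number of convex chords. This proves part 1.

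### B.3 The topological conclusions

A chord violates the closed ball property. If there is no chord, Lemmas 3 and 4 give that property, outside an event of vanishing probability. This proves part 2.

For parts 3 and 4 we move the boundary off the chords. Put $\gamma=\ell/\ln^{13}n$. Consider a candidate $(T,\{x,y\})$ with $a\in T$. The points $b$ such that

$$0\le|p-b|^2-|p-a|^2\le\gamma\ell\quad\text{for }p=x\text{ or }p=y$$

fill a volume $O(\gamma\ell^2)$. The expected number of candidates having another observation in this set is $O(n\gamma\ell^2\ln^9n)=o(1)$.

The expression $|p-b|^2-|p-a|^2$ is affine in $p$. So a.a.s., for every chord and every observation $b\notin T$, it exceeds $\gamma\ell$ on all of $[x,y]$. Since $|p-a|\le\ell$, this gives $|p-b|\ge|p-a|+\gamma/3$ on $[x,y]$.

Call the $\gamma/7$-neighborhood of $[x,y]$ the *tube* of the chord. At a point of the tube, all nearest observations belong to $T$. Hence

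$$\text{every Voronoi face that meets the tube contains }V_T.\tag{11}$$

In particular, the tube meets no vertex and no other edge. By (10), the tubes are a.a.s. disjoint.

For each tube, take a smooth function with values in $[0,1]$, supported in the tube, equal to $1$ on $[x,y]$, and with gradient $O(1/\gamma)$. Multiply it by $2C\ell^2$, with $C$ as in (2). Add the result to $\rho$ if the chord is convex, and subtract it if the chord is concave.

The resulting function $g$ is admissible, because $\ell^2/\gamma=o(\varepsilon)$. It is positive on the edges of convex chords and negative on those of concave chords. It equals $\rho$ at all Voronoi vertices and on all other edges.

Lemma 4 gives $D_{(S_g)}\cong S$. Being a $3$-manifold, $D_{(S_g)}$ is the union of its tetrahedra. Since $S_g$ and $S$ contain the same Voronoi vertices, $D_{(S_g)}=D^\circ_{(S)}$. This proves part 4.

If $N_n^+=0$, all chords are concave. By (11), $S$ and $S_g$ then meet the same Voronoi faces, so $D_{(S)}=D_{(S_g)}\cong S$. If $N_n^+>0$, then $D_{(S)}$ has an open subset homeomorphic to $\mathbb R^2$, so $D_{(S)}\not\cong S$. This proves part 3. □

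## C Proof of Theorem 3

Put $S_\sigma=V_\sigma\cap S$. A simplex $\sigma$ of $D_{(S)}$ is *bad* if $S_\sigma$ is not contractible.

If all components of $S$ are convex, there is no bad simplex. Indeed, $S_\sigma$ has diameter at most $2\ell$, so it lies in one component and is convex. In that case only Section C.2 is needed.

### C.1 Pairing the bad simplices

Assume that $d\le4$ and that the conclusion of Lemma 3 holds.

**Lemma 6.** *Let $\mathcal C$ be a component of $\Gamma$ with at least one edge. There is an observation $a$ such that $a\in\tau_w$ and $\nabla\rho(w)\cdot\nu_a(w)>3\varepsilon$ for every vertex $w$ of $\mathcal C$.*

*Proof.* If some vertex $v$ of $\mathcal C$ has two flat edges, let $F$ be the Voronoi $2$-face that they span. Otherwise $\mathcal C$ is a single edge. In that case let $F$ be this edge and $v$ one of its ends.

Let $k$ be the component of $\nabla\rho(v)$ orthogonal to $F$, and choose $a\in\tau_v$ with $k\cdot\nu_a(v)>0$. The edge in the direction $\nu_a(v)$ is not in $F$, so $a$ belongs to the simplex dual to $F$.

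In the first case, $\nabla\rho(v)\cdot\nu_a(v)>-\sqrt\ell$, and Lemma 3 forces this product to exceed $2\sqrt\ell$. In the second case the product exceeds $-2\varepsilon$, and the edge is not flat. In both cases the product exceeds $3\varepsilon$.

We now propagate three properties along $\mathcal C$:

- $w$ is a vertex of $F$;
- all edges flat at $w$ lie in $F$;
- $\nabla\rho(w)\cdot\nu_a(w)>3\varepsilon$.

They hold at $v$. Suppose that they hold at $w$, and let $E=[w,w']$ be an edge of $\mathcal C$. Then $E\subset F$, so $w'$ is a vertex of $F$. The points $v,w,w'$ all lie within $2\ell$ of $a$.

Suppose that $w'$ has a flat edge other than $E$. Then $F$ is a $2$-face, and its second edge at $w'$ has slope at most $\sqrt\ell+O(\ell)$. By Lemma 3, this must be the other flat edge. So all edges flat at $w'$ lie in $F$, and in particular $\nu_a(w')$ is not flat.

Let $k'$ be the component of $\nabla\rho(w)$ orthogonal to $E$. It is within $2\varepsilon$ of $\nabla\rho(w)$, so $k'\cdot\nu_a(w)>0$. The directions $\nu_a(w)$ and $\nu_a(w')$ are those of the two sides adjacent to $E$ in one convex $2$-face. They point to the same side of $E$, so $k'\cdot\nu_a(w')>0$ too.

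It follows that $\nabla\rho(w')\cdot\nu_a(w')>-2\varepsilon-O(\ell)$. Since this edge is not flat, the product exceeds $3\varepsilon$. □

Fix one such observation $a(\mathcal C)$ for each component, and put $m(\sigma)=\min_{V_\sigma}\rho$.

Let $\sigma$ be bad. Then $V_\sigma$ meets $\partial S$ at some point $x$, and Lemma 2(3) applies. The minimizing vertices of all $k\in\mathcal N$ lie in one component $\mathcal C(\sigma)$ of $\Gamma$. By Lemma 1, this component has an edge.

A minimizer $p$ of $\rho$ on $V_\sigma$ also minimizes the linear form $\nabla\rho(p)\in\mathcal N$ there. So $\mathcal C(\sigma)$ contains the vertices of the smallest Voronoi face containing $p$. In particular it does not depend on $x$, and

$$\text{bad simplices whose faces share a minimizer of }\rho\text{ have the same component.}\tag{12}$$

**Lemma 7.** *Let $\sigma$ be bad and let $a=a(\mathcal C(\sigma))$. Then $\sigma\setminus a$ and $\sigma\cup a$ are bad simplices with the same component and the same value of $m$. Moreover, $S_{\sigma\cup a}$ is a deformation retract of $S_{\sigma\setminus a}$.*

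*Proof.* Let $k\in\mathcal N$, and let $v\in\mathcal C(\sigma)$ be a vertex minimizing $k$ on $V_\sigma$. Then $k\cdot\nu_b(v)\ge0$ for all $b\in\tau_v\setminus\sigma$. Lemma 6 gives $a\in\tau_v$ and $k\cdot\nu_a(v)>0$.

Since $k$ is negative on some $\nu_b(v)$, the set $\sigma\setminus a$ is nonempty. The form $k$ is nonnegative on the tangent cone of $V_{\sigma\setminus a}$ at $v$. So $v$, which lies in $V_{\sigma\cup a}$, minimizes $k$ on $V_{\sigma\setminus a}$.

The face $V_{\sigma\setminus a}$ contains $x$, so Lemma 2(1) applies to it. Apply Lemma 1 to the intersections of $V_{\sigma\setminus a}$ and $V_{\sigma\cup a}$ with $\{z\le\ell\}$. This gives a deformation retraction of $S_{\sigma\setminus a}$ onto $S_{\sigma\cup a}$ along which $\rho$ does not increase.

One of the two simplices is $\sigma$, so both are bad. Their faces share a minimizer of $\rho$, and (12) completes the proof. □

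Lemma 7 divides the bad simplices into pairs. We claim that this matching is acyclic in the sense of discrete Morse theory. Suppose that there is a closed sequence of matched pairs

$$\sigma_0\subset\sigma_0\cup a_0\supset\sigma_1\subset\sigma_1\cup a_1\supset\cdots\supset\sigma_0,$$

in which $\sigma_{i+1}$ is a facet of $\sigma_i\cup a_i$ other than $\sigma_i$.

The function $m$ does not increase along the sequence, so it is constant. The nested faces $V_{\sigma_0\cup a_0}\subset V_{\sigma_1}$ therefore share a minimizer of $\rho$, and (12) gives $a_1=a_0$. But $a_0\in\sigma_1$ and $a_1\notin\sigma_1$. This contradiction proves the claim.

For an acyclic matching, the simplices can be listed so that each comes after its faces and matched simplices are consecutive [11, Theorem 11.2]. Fix such a list for $D_{(S)}$.

### C.2 The homotopy equivalence

We use Segal's construction [16] from the usual proof of the nerve theorem. For a subcomplex $\mathcal L$ of $D_{(S)}$, put

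$$Y(\mathcal L)=\bigcup_{\sigma\in\mathcal L}S_\sigma\times\sigma.$$

We show, by induction along the list, that the projection $Y(\mathcal L)\to|\mathcal L|$ is a homotopy equivalence. We use the gluing theorem [7, 7.5.7]: compatible homotopy equivalences induce a homotopy equivalence between spaces attached along closed cofibrations.

Adding one simplex $\sigma$ attaches $S_\sigma\times\sigma$ along $S_\sigma\times\partial\sigma$. If $S_\sigma$ is contractible, the gluing theorem gives the induction step.

Now add a matched pair $\sigma\subset\sigma'$. By Lemma 7 and the gluing theorem, the inclusion of $Y(\mathcal L)\cup(S_{\sigma'}\times\sigma')$ in $Y(\mathcal L\cup\{\sigma,\sigma'\})$ is a homotopy equivalence. Collapsing $\sigma'$ through its free facet $\sigma$ retracts the first of these spaces onto $Y(\mathcal L)$. The same collapse retracts the new complex onto $|\mathcal L|$. The induction step follows.

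Let $p_S$ and $p_D$ be the two projections of $Y(D_{(S)})$. We have shown that $p_D$ is a homotopy equivalence. For $(y,t)\in Y(D_{(S)})$ we have $|y-t|\le\ell$, so $\operatorname{pr}\circ p_D\simeq p_S$.

Enlarge the compact sets $S_{\{X_i\}}$ to open subsets $O_i$ of $S$, by less than $\ell$ and so little that their nerve does not change. A partition of unity gives a map $\iota:S\to D_{(S)}$ with $|\iota(y)-y|\le2\ell$. Hence

$$\operatorname{pr}\circ\,\iota\simeq\mathrm{id}_S.\tag{13}$$

This step uses only (1) and is valid in every dimension.

For $(y,t)\in Y(D_{(S)})$, both $t$ and $\iota(y)$ lie in the simplex $\{X_i:y\in O_i\}$. Thus

$$p_D\simeq\iota\circ p_S\simeq\iota\circ\operatorname{pr}\circ p_D.$$

Since $p_D$ is a homotopy equivalence, $\iota\circ\operatorname{pr}\simeq\mathrm{id}$. Together with (13), this proves the theorem. □

## D Proof of Theorem 4

### D.1 Occurrence of a local pattern

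Fix $x_0\in\partial S$ and a small $\eta>0$. For $y$ tangent to $\partial S$ at $x_0$, put $Q(y)=\frac12\nabla^2\rho(x_0)(y,y)$.

At each point $x$ of a small patch of $\partial S$ around $x_0$, choose an orthonormal frame that depends continuously on $x$ and has last vector $e=\nabla\rho(x)$. Dilate by $1/\theta$ about $x$, and call the new coordinates $(y,z)$. We call $z$ the *height*. If the patch is small enough and $n$ is large, then within $\mathcal B(0,9)$,

$$\{z\le-\theta(Q(y)+\eta)\}\subset S\subset\{z\le-\theta(Q(y)-\eta)\}.\tag{14}$$

Choose at least $c\theta^{1-d}$ points $x_i$ in the patch so that the balls $\mathcal B(x_i,9\theta)$ are disjoint.

A *pattern of order $s$* is a set of $q$-tuples in $\mathcal B(0,3)\cap\{z\le-c\}$, with $q$ fixed, of Lebesgue measure at least $c\theta^s$. It *occurs at $x_i$* if the rescaled observations in $\mathcal B(0,9)$ are exactly the points of one of its tuples. The Voronoi diagram within $\mathcal B(0,3)$ is then the diagram of this tuple.

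**Lemma 8.** *Let $M_n$ be the number of occurrences of a pattern of order $s$. If $d=s+1$, then $\liminf\mathbb P(M_n\ge1)>0$. If $d>s+1$, then $M_n\ge cn^{(d-s-1)/d}$ a.a.s.*

*Proof.* The probability of an occurrence at $x_i$ is $\binom nq p_i(1-b_i)^{n-q}$. Here $b_i=O(1/n)$ is the mass of the ball, and $p_i\ge cn^{-q}\theta^s$ is the probability that $q$ observations form the pattern. So $\mu=\mathbb EM_n\ge c\theta^{s+1-d}$.

The probability of occurrences at two points $x_i\ne x_j$ is

$$\binom nq\binom{n-q}q\,p_ip_j\,(1-b_i-b_j)^{n-2q}.$$

Uniformly in $i$ and $j$, this is $1+o(1)$ times the product of the two probabilities. Hence $\operatorname{Var}M_n\le\mu+o(\mu^2)$. The second moment inequality and Chebyshev's inequality give the two claims. □

### D.2 Failure of the homeomorphism

Choose $x_0$ and a unit tangent vector $u_1$ with $Q_1:=Q(u_1)>0$. A point of $S$ farthest from the origin provides one. Choose a unit tangent vector $u_2\perp u_1$ and $\beta\in(0,1)$ with $Q(\beta u_2)<Q_1/4$. For $j=1,2$, consider the segment and the rhombus

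$$F_1=\operatorname{conv}\{\pm u_1\},\qquad F_2=\operatorname{conv}\{\pm u_1,\pm\beta u_2\}.$$

Let $\Pi_j$ be the linear span of $F_j$.

We first realize $F_j$ as a Voronoi face of points of negative height. Since $d\ge4$, the space $\Pi_j^\perp$ has dimension at least two, and it contains $e$. Choose in it a set $\sigma$ of $d-j+1$ affinely independent unit vectors of negative height.

For each facet inequality $y\cdot\nu\le h$ of $F_j$, with $\nu\in\Pi_j$ of unit length, add the point $b=\nu-\sqrt{2h}\,e$. For $a\in\sigma$ and $y\in\Pi_j$,

$$|y-b|^2-|y-a|^2=2(h-y\cdot\nu).$$

Thus $V_\sigma=F_j$. Each vertex of $F_j$ has exactly $d+1$ nearest points, and they are affinely independent. So the face persists under small perturbations of the configuration, and its vertices move smoothly.

Consider the map that sends a configuration to the heights of $j+1$ of these vertices. It is a submersion at our configuration, because infinitesimal rigid motions change the height on $\Pi_j$ by an arbitrary affine function. Within any fixed small neighborhood, the configurations for which these heights are all within $\eta\theta$ of $-\theta Q_1/2$ therefore form a pattern of order $j+1$.

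When $j=2$, the fourth vertex is an affine combination of the other three, with bounded coefficients. Its height is then $-\theta(Q_1/2+O(\eta))$ as well.

Take $\eta$ and the neighborhood small enough. By (14), the vertices close to $\pm u_1$ lie outside $S$. When $j=1$, the midpoint of the edge lies inside $S$. When $j=2$, the vertices close to $\pm\beta u_2$ lie inside $S$.

For $j=1$, the edge meets $\partial S$ twice, so the closed ball property fails. Its dual $(d-1)$-simplex is a maximal simplex of $D_{(S)}$, so $D_{(S)}$ is not a $d$-manifold. Lemma 8 with $s=2$ proves part 1.

For $j=2$, four $d$-simplices surround the $(d-2)$-simplex $\sigma$. Exactly two of them, opposite to each other, belong to the core. At a relative interior point of $\sigma$, the core thus has nonzero local homology in degree $d-1$. This is impossible in a $d$-manifold with boundary. Lemma 8 with $s=3$ proves part 2.

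### D.3 Failure of the homotopy equivalence

A closed, connected, locally convex set is convex, by the Tietze–Nakajima theorem. So if some component of $S$ is not convex, we can choose $x_0$ and a unit tangent vector $u$ with $Q(u)=-Q_1<0$.

We construct a $d$-simplex that is missing from $D_{(S)}$ although all its facets are present. As in the deterministic examples of [13], we use a sliver, that is, a nearly flat simplex.

Choose unit vectors $a_0,\dots,a_d$ of negative height in the hyperplane $u^\perp$, such that any $d$ of them are affinely independent. Consider the tuples $x_i=v+ru_i$, with $|u_i|=1$ and $1\le r\le2$, that satisfy three conditions.

1. The horizontal part of $v$ lies in a small fixed neighborhood of $0$, and the height of $v$ lies in $[\theta Q_1/3,\theta Q_1/2]$.
2. The vectors $u_1,\dots,u_d$ lie in small fixed neighborhoods of $a_1,\dots,a_d$, and the unit normal $\nu$ of their affine hull satisfies $|\nu\cdot e|\le\eta\theta$.
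3. The vector $u_0$ lies in a small fixed neighborhood of $a_0$, at distance between $\eta\theta$ and $2\eta\theta$ from that affine hull.

The neighborhoods in condition 2 are chosen after, and much smaller than, the one in condition 3.

Each condition leaves a set of measure at least $c\theta$. This is clear for the first. For the second, rotations show that $\nu\cdot e$ is a submersion. For the third, the affine hull cuts the sphere transversally near $a_0$. In addition, $\Delta\ge c\theta$ on these tuples. By (3), they form a pattern of order four.

Let $\tau$ be the simplex of such a tuple. Moving $u_0$ by $O(\eta\theta)$ puts it in the hyperplane of the other $u_i$, and the facets stay uniformly nondegenerate. So every outer facet normal $\nu_i$ of $\tau$ is within $O(\eta\theta)$ of $\pm\nu$.

When the pattern occurs, $v+\nu_i$ belongs to the Voronoi edge dual to the $i$th facet. Its horizontal part is close to $\pm u$, and its height is at most $\theta(Q_1/2+O(\eta))$. For small $\eta$ and small neighborhoods, (14) gives $v+\nu_i\in S$ for all $i$, while $v\notin S$. Hence $\partial\tau\subset D_{(S)}$, and the interior of $\tau$ is disjoint from $D_{(S)}$.

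The $M_n$ occurrences of the pattern give $M_n$ cycles $\partial\tau$. Their winding numbers around interior points of the missing simplices show that they are independent in $H_{d-1}(D_{(S)};\mathbb Q)$. They lie in the kernel of $\operatorname{pr}_*$, because $\operatorname{pr}$ extends over each $\tau$. By (13), $\operatorname{pr}_*$ is onto. Therefore

$$b_{d-1}(D_{(S)})\ge b_{d-1}(S)+M_n.$$

Lemma 8 with $s=4$ proves part 3. □
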